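# How much can additional visits reduce the sample size of the longitudinal rank sum test?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials in neurodegenerative disease often compare changes from baseline at many visits, and the Longitudinal Rank Sum Test (LRST) pools the ranks of these changes. We ask how many participants additional visits can save when the overall treatment effect is held fixed. Consider one outcome, small location shifts, and independent, identically distributed, continuous visit errors. We prove that the required sample size always exceeds 3/7 of the single-visit size, and that 3/7 is the best constant. Equivalently, the infimum of a rank functional introduced by Lehmann in 1964 is exactly 2/7. We also improve Lehmann's upper bound, although the exact supremum remains undetermined. The two bounds fix the asymptotic sample size to within 15% without knowledge of the error distribution. If that distribution may vary between participants, the sharp constant becomes 1/3. We also treat several outcomes with independent visit errors, and long follow-up with stationary mixing errors.

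## 1 Introduction

Randomized trials in Alzheimer's and Parkinson's disease assess each participant repeatedly, and an additional visit is often easier to obtain than an additional participant. The Longitudinal Rank Sum Test (LRST) of Xu et al. [1] uses all visits by ranking the changes from baseline separately for each visit and outcome. Ghosh, Xu and Luo [2] derived its sample size formula. The formula involves two matrices of rank covariances, which they compute from an assumed distribution or estimate from data.

These matrices have a special structure, because every change contains the same baseline measurement. Its error does not average out over follow-up. For analyses based on means the consequence is well known [3]. With independent errors of equal variance, two changes have correlation 1/2, so unlimited follow-up can at best halve the sample size. For the LRST the relevant correlation is Spearman's, which depends on the error distribution. It is therefore natural to ask how large a saving is possible, and how small a saving is guaranteed.

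Existing distribution-free results for rank-based planning concern a single measurement per participant. They include Noether's formula [4], the variance bounds of Birnbaum and Klose [5], and a recent sharp bound for ordinal outcomes [6]. The longitudinal question leads to a different literature. For independent, identically distributed (iid) variables with continuous distribution function $F$, put

$$\Lambda(F)=P(X_1<X_2+X_3-X_4,\ X_1<X_5+X_6-X_7).$$

The Spearman correlation of two changes from a common baseline is $12\Lambda(F)-3$. Lehmann [7] introduced $\Lambda$ for randomized blocks and proved $\Lambda\le 7/24$. The functional also determines the null variances of the tests of Doksum [8] and Hollander [9]. Lower bounds were studied by Mann and Pirie [10] and Spurrier [11], and the best one known to us is Spurrier's $\Lambda\ge 89/315$. (We have not rechecked this constant against the original article, and no proof below uses it.) Other extremal problems for linear inequalities among iid variables have recently been treated by multiscale constructions and computer-assisted certificates [12,13]. Our extremal examples also use separated scales, and our proofs can be checked by hand.

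This article makes four contributions.

1. We prove that $\inf_F\Lambda(F)=2/7$ and that the infimum is not attained.
2. We prove $16/55\le\sup_F\Lambda(F)\le0.29105$. In particular, Lehmann's bound $7/24\approx0.29167$ is not sharp.
3. We find the sharp lower bound for participant-specific error distributions, and give extensions to several outcomes and to long follow-up with serial dependence.
4. We derive sample size bounds for the LRST that hold for small shifts, uniformly over the iid error distribution and the number of visits.

Section 2 gives the models and results. Section 3 evaluates particular distributions, Section 4 illustrates the bounds on two trial schedules, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methods

### 2.1 Overview of the test and the error models

#### 2.1.1 The LRST and its sample size formula

Let $x_{itk}$ and $y_{jtk}$ be the changes from baseline in the control and treatment arms, at visits $t=1,\dots,T$ and for outcomes $k=1,\dots,K$. Write $X_{tk}$ and $Y_{tk}$ for generic copies, with continuous distribution functions $F_{tk}$ and $G_{tk}$. The arms have sizes $n_x$ and $n_y$, with total $N$ and allocation ratio $\lambda=n_x/n_y$.

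The overall effect $\bar\theta$ is the average over $t$ and $k$ of $\theta_{tk}=P(X_{tk}<Y_{tk})-P(X_{tk}>Y_{tk})$. The statistic $T_{LRST}$ is the studentized difference between the mean ranks of the arms; Appendix E gives it explicitly. The test rejects when $T_{LRST}>z_\alpha=\Phi^{-1}(1-\alpha)$.

Define the $T\times T$ matrix $\mathbf C$ by

$$C_{t_1t_2}=\frac1{K^2}\sum_{k_1,k_2}\operatorname{Cov}\{G_{t_1k_1}(X_{t_1k_1}),\,G_{t_2k_2}(X_{t_2k_2})\},$$

and define $\mathbf D$ in the same way from the variables $F_{tk}(Y_{tk})$. For a target power $\mathcal P\in(\alpha,1)$, put $z=z_\alpha+\Phi^{-1}(\mathcal P)$. With $\mathbf J$ a vector of ones, the formula of Ghosh et al. [2] is

$$N=\frac{4(1+\lambda)}{\lambda T^2}\Big(\frac z{\bar\theta}\Big)^2\,\mathbf J^\top(\mathbf C+\lambda\mathbf D)\mathbf J.\tag{1}$$

#### 2.1.2 Error models and the variance factor

Suppose that each measurement is the sum of a participant effect, a visit mean and an error. The participant effect cancels from the changes, leaving

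$$x_{itk}=\mu_{tk}+\varepsilon_{itk}-\varepsilon_{i0k},\qquad y_{jtk}=\mu_{tk}+\delta_{tk}+\varepsilon'_{jtk}-\varepsilon'_{j0k},\tag{2}$$

with treatment shifts $\delta_{tk}\ge0$. The error sequences of different participants, in either arm, are independent copies of a sequence $\varepsilon_0,\varepsilon_1,\dots$ in $\mathbb R^K$. We consider three models, none of which requires moments.

- **Model I (independent errors).** The vectors $\varepsilon_t$ are iid with continuous marginals. Dependence between outcomes is unrestricted.
- **Model H (heterogeneous participants).** Model I holds conditionally on a participant-level random variable $Z$.
- **Model S (serial dependence).** The sequence is stationary and ergodic, the errors and the changes have continuous marginals, and $(\varepsilon_0,\varepsilon_t)$ converges in distribution to an independent pair as $t\to\infty$.

When all shifts vanish, $\mathbf C$ and $\mathbf D$ equal a common matrix $\mathbf C^0$. Define

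$$v_T=\frac{12}{T^2}\mathbf J^\top\mathbf C^0\mathbf J,\qquad N_1=\frac{(1+\lambda)^2}{3\lambda}\Big(\frac z{\bar\theta}\Big)^2 .$$

The *variance factor* $v_T$ is the average entry of the Spearman correlation matrix of the $TK$ changes. The number $N_1$ is Noether's sample size for one outcome at one visit. For small effects, (1) reduces to $N=N_1v_T$, as Theorem 5 makes precise.

For $K=1$ under Model I or H,

$$v_T=\rho+\frac{1-\rho}{T},\tag{3}$$

where $\rho$ is the Spearman correlation of $\varepsilon_1-\varepsilon_0$ and $\varepsilon_2-\varepsilon_0$. Thus $\rho$ is the fraction of the single-visit sample size that is still needed after unlimited follow-up.

### 2.2 Bounds for one outcome

#### 2.2.1 Independent errors

**Theorem 1.** *Assume Model I with $K=1$ and continuous error distribution $F$.*

*(a) For every $F$, $\rho>3/7$, and $\inf_F\rho=3/7$.*

*(b) For every $F$, $\rho<0.4926$.*

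*(c) The Cantor distribution has $\rho=27/55=0.4909\ldots$, and every value in $(3/7,\,27/55]$ occurs for some $F$.*

*Consequently $2/7<\Lambda(F)<0.29105$ for all continuous $F$, the lower bound is best possible, and $\sup_F\Lambda(F)\ge16/55$.*

The proof is in Appendix A. It starts from the fact that the three changes around a cycle of three visits add to zero. Their centred ranks need not do so, and $1-2\rho$ is the mean square of the sum of these ranks. We show that the sum is no larger in absolute value than its smallest term. We then determine how large that smallest term can be in distribution.

#### 2.2.2 Heterogeneous participants

Some participants fluctuate more than others. This can lower the correlation, but only to a definite limit.

**Theorem 2.** *Under Model H with $K=1$,*

$$\tfrac13<\rho<0.4926,$$

*and the infimum of $\rho$ is $1/3$. Among models in which $Z$ takes $L$ equally likely values, the infimum is*

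$$\frac13+\frac1{10L}-\frac1{210L^2}.$$

The proof is in Appendix B. The case $L=1$ returns $3/7$.

### 2.3 Several outcomes and serial dependence

Let $\gamma=v_1$ be the average entry, diagonal included, of the Spearman matrix of the $K$ changes at one visit. Under Model I this cross-sectional quantity determines $v_T$ to within $1/14$.

**Theorem 3.** *Under Model I there is a number $\kappa\in[0,1/7)$, not depending on $T$, such that*

$$v_T=\frac{T+1}{2T}\,\gamma-\frac{T-1}{2T}\,\kappa .$$

*For every $K$ the constant $1/7$ is best possible. For $K=2$, however, the ratio $\lim_{T\to\infty}v_T/v_1$ can be arbitrarily close to zero.*

The proof is in Appendix C. The last assertion explains why the multivariate bound is additive: the ratio bound $3/7$ does not extend to arbitrary dependence between outcomes.

Serial dependence may change $v_T$ at a finite $T$, but it does not change the limit.

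**Theorem 4.** *Under Model S, $v_T$ has the same limit as it has for iid errors distributed as $\varepsilon_0$. In particular, for $K=1$,*

$$3/7<\lim_{T\to\infty}v_T<0.4926 .$$

The proof is in Appendix D.

### 2.4 Power and sample size calculation

The next theorem links $v_T$ to the actual rejection probability. Its proof is a standard U-statistic argument, arranged so that the design and the error distribution may change along the sequence.

**Theorem 5.** *Consider a sequence of trials satisfying (2), with $N\to\infty$, $n_x/n_y\to\lambda\in(0,\infty)$ and $0<\bar\theta\to0$. Let $T$, $K$, the shifts and the error distribution vary arbitrarily, subject to continuity of the changes and $\liminf v_T>0$. If $N/(N_1v_T)\to c\in[0,\infty)$, then*

$$P(T_{LRST}>z_\alpha)\to\Phi(\sqrt c\,z-z_\alpha).$$

The earlier bounds guarantee $\liminf v_T>0$ in the following cases.

**Corollary 1.** *Assume Model I, $N\to\infty$, $n_x/n_y\to\lambda\in(0,\infty)$ and $0<\bar\theta\to0$. For $K=1$, put*

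$$N^-=N_1\Big(\frac37+\frac4{7T}\Big),\qquad N^+=N_1\Big(0.4926+\frac{0.5074}T\Big),$$

*so that $N^+/N^-<1.15$. For $K\ge2$, assume $\liminf\gamma>1/7$ and put*

$$N^-=N_1\Big(\frac{T+1}{2T}\gamma-\frac{T-1}{14T}\Big),\qquad N^+=N_1\frac{T+1}{2T}\gamma .$$

*If $N=\lceil N^+\rceil$, the lower limit of the power is at least $\mathcal P$. If $N\le cN^-$ for a fixed $c<1$, its upper limit is less than $\mathcal P$.*

The floor is caused by the single baseline, so repeating the baseline lowers it, as it does for means [3]. Suppose that there are $B$ baseline visits, and that the LRST is applied to all $TB$ changes between a baseline visit and a follow-up visit.

**Corollary 2.** *Let $K=1$ and let all $T+B$ errors follow Model H. The variance factor is then*

$$\frac\rho T+\frac\rho B+\frac{1-2\rho}{TB}.$$

*For every such error distribution, two baselines with three follow-up visits give a smaller variance factor than one baseline with any number of follow-up visits.*

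Theorem 5 and both corollaries are proved in Appendix E.

## 3 Numerical Study

Table 1 evaluates (3) for several distributions. All entries come from closed-form expressions, with no simulation. The Cauchy, exponential, normal and uniform correlations are classical and follow by direct integration.

| Error distribution or bound | $\rho$ | $v_2$ | $v_6$ | $\lim v_T$ |
|---|---|---|---|---|
| Infimum, Model H | $1/3$ | 0.6667 | 0.4444 | 0.3333 |
| Infimum, Model I | $3/7$ | 0.7143 | 0.5238 | 0.4286 |
| Cauchy | $1+12\pi^{-2}\mathrm{Li}_2(-1/2)$ | 0.7274 | 0.5457 | 0.4548 |
| Exponential | $17/36$ | 0.7361 | 0.5602 | 0.4722 |
| Normal | $(6/\pi)\arcsin(1/4)$ | 0.7413 | 0.5688 | 0.4826 |
| Uniform | $103/210$ | 0.7452 | 0.5754 | 0.4905 |
| Cantor | $27/55$ | 0.7455 | 0.5758 | 0.4909 |
| Upper bound | $0.4926$ | 0.7463 | 0.5772 | 0.4926 |

**Table 1.** Variance factors for one outcome.

The normal distribution lies near the top of the possible range. Under Model I or H with one outcome, the true variance factor therefore exceeds the normal one by less than 2.1%, for every $T$. At a given small $\bar\theta$, a calculation that assumes normal errors cannot seriously understate the sample size.

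## 4 Application to Trial Design

Ghosh et al. [2] analysed the Bapineuzumab 302 trial ($T=6$, $\lambda=2/3$, two outcomes) and the Azilect study ($T=5$, $\lambda=1$, three outcomes). We borrow only these design features. We use no patient data and do not claim that Model I fits either trial.

Table 2 takes $\alpha=0.05$, $\mathcal P=0.8$ and a hypothetical effect $\bar\theta=0.15$. In the multivariate rows, distinct outcomes have Spearman correlation $1/2$ at a given visit.

| Schedule | $K$ | $\gamma$ | $N_1$ | $N^-$ | $N^+$ | $N^-$ as $T\to\infty$ |
|---|---|---|---|---|---|---|
| Bapineuzumab 302 | 1 | 1 | 382 | 200 | 220 | 164 |
| Bapineuzumab 302 | 2 | 3/4 | 382 | 144 | 167 | 116 |
| Azilect | 1 | 1 | 366 | 199 | 218 | 157 |
| Azilect | 3 | 2/3 | 366 | 126 | 147 | 96 |

**Table 2.** Small-effect sample size bounds under Model I, rounded to the nearest integer.

In the first row, six visits reduce the calculated size from 382 to between about 200 and 220, whatever the error distribution. No number of visits takes it below about 164. With two baselines, three follow-up visits and the same $\bar\theta$, the calculated size is at most 158.

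## 5 Conclusion

The shared baseline strongly restricts the rank covariance matrix of the LRST. For one outcome, iid continuous errors and a fixed small overall effect, unlimited follow-up saves more than 50.7% of the participants and less than $4/7$ of them. The constant $4/7$ is sharp. With participant-specific error distributions it becomes $2/3$.

These conclusions have limits. We hold $\bar\theta$ fixed, whereas in a progressive disease the visit schedule also affects $\bar\theta$. Our models exclude random slopes, error distributions that change over time, and ties. Under serial dependence we determine only the limit of long follow-up. Finally, we have not found the exact supremum of $\rho$ under Model I, which lies between $0.4909$ and $0.4926$.

## Appendix A: Proof of Theorem 1

### A.1 Setup

We set up the notation under Model H with $K=1$. Model I is the case of constant $Z$. Define

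$$s(d)=2P(\varepsilon_1-\varepsilon_0\le d)-1,\qquad W_{ab}=s(\varepsilon_a-\varepsilon_b)\quad(a\ne b).$$

The function $s$ is continuous, odd and nondecreasing, and $s(q)=P(|\varepsilon_1-\varepsilon_0|\le q)$ for $q\ge0$. Thus $W_{ab}=-W_{ba}$ is uniform on $[-1,1]$, and $\rho=3E(W_{10}W_{20})$. Under Model I,

$$\Lambda(F)=\tfrac14E\{(1-W_{01})(1-W_{02})\}=\tfrac14+\tfrac1{12}\rho .$$

The assertions about $\Lambda$ therefore follow from (a)–(c).

Put

$$\Delta=W_{01}+W_{12}+W_{20},\qquad M=\min\{|W_{01}|,|W_{12}|,|W_{20}|\}.$$

In the expansion of $E\Delta^2$, each of the three squares contributes $1/3$ and each of the six cross terms contributes $-\rho/3$. Hence

$$E\Delta^2=1-2\rho.\tag{A1}$$

This is the usual route to Lehmann's bound $\rho\le1/2$.

We also use the Hoeffding decomposition

$$W_{ab}=\psi_a-\psi_b+r_{ab},\qquad\psi_a=E(W_{ab}\mid Z,\varepsilon_a).$$

Given $Z$, the $\psi_a$ are iid with mean zero. The remainder $r_{ab}$ has mean zero given $(Z,\varepsilon_a)$, and also given $(Z,\varepsilon_b)$. Therefore

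$$3E\psi_0^2=\rho,\qquad 3Er_{01}^2=1-2\rho.\tag{A2}$$

Finally, $|W_{01}|$, $|W_{12}|$ and $|W_{20}|$ are almost surely distinct. Indeed, the three distances $|\varepsilon_a-\varepsilon_b|$ are distinct by conditional continuity. With probability one they also avoid the countably many maximal closed intervals of positive length on which their distribution function $s$ is constant.

### A.2 Two inequalities for distances

The first lemma is known. It is a case of Theorem 5.1 of Li and Madiman [15], which develops work of Alon and Yuster [14]. We include a short proof.

**Lemma 1.** *If $X,Y$ are iid, $p\in\mathbb R$ and $q>0$, then*

$$P(p\le X-Y\le p+q)\le P(|X-Y|\le q).$$

*Proof.* Let $\nu$ be the common law and $A=\{(x,y):p\le x-y\le p+q\}$. Put

$$a(x)=\nu\{y:(x,y)\in A\},\qquad b(y)=\nu\{x:(x,y)\in A\},\qquad n(x)=\nu[x-q,x+q].$$

Both $a(x)$ and $b(y)$ are positive almost everywhere on $A$. If $(x,y)$ and $(x',y)$ lie in $A$, then $|x-x'|\le q$. So $b(y)\le n(x)$ on $A$, and

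$$\iint_A\frac{b(y)}{a(x)}\,d\nu(y)\,d\nu(x)\le\int n\,d\nu=P(|X-Y|\le q).$$

The same argument bounds the integral of $a(x)/b(y)$. Average the two bounds and use $(a/b+b/a)/2\ge1$. ∎

The second lemma is the main step. Define

$$\Gamma(u)=1-3u+2u^{3/2},\qquad 0\le u\le1 .$$

Let $M_0$ be the square of the median of three independent uniform variables on $[0,1]$. Then $P(M_0>u)=\Gamma(u)$, and

$$EM_0=\int_0^1\Gamma(u)\,du=\frac3{10},\qquad EM_0^2=\int_0^12u\,\Gamma(u)\,du=\frac17.\tag{A3}$$

**Lemma 2.** *Let $X_1,X_2,X_3$ be iid with continuous distribution function $F$. For $q>0$, put $u=P(|X_1-X_2|\le q)$. Then*

$$P\Big(\min_{i<j}|X_i-X_j|>q\Big)\le\Gamma(u).$$

*Proof.* Put $a(x)=F(x)-F(x-q)$ and $S(x)=\int_{-\infty}^xa\,dF$. The function $S$ is continuous and nondecreasing, and $S(\infty)=u/2$.

Let $e$ be the number of pairs at distance at most $q$. Checking the four possible values of $e$ gives

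$$I(e=0)=1-e+I(e\ge2)+I(e=3).$$

Arrange the three points in increasing order. Then $e\ge2$ means that both consecutive gaps are at most $q$, and $e=3$ means that the range is at most $q$. Integrating over the largest point,

$$P(e\ge2)=6\int\Big(\int_{x-q}^xa\,dF\Big)dF(x),\qquad P(e=3)=3\int a^2\,dF .$$

Since $Ee=3u$,

$$P(e=0)=1-3u+6\int\Big\{\int_{x-q}^xa\,dF+\frac{a(x)^2}2\Big\}\,dF(x).\tag{A4}$$

We claim that the expression in braces is at most $a(x)\sqrt{2S(x)}$. Fix $x$, and write $a_1=a(x)$ and $a_2=a(x-q)$. For $y\in[x-q,x]$,

$$a(y)=\{F(y)-F(x-q)\}+\{F(x-q)-F(y-q)\}.$$

The first term integrates to $a_1^2/2$ over this interval, and the second lies in $[0,a_2]$. Thus

$$\int_{x-q}^xa\,dF=\frac{a_1^2}2+w\quad\text{for some }w\in[0,a_1a_2],$$

and the expression in braces in (A4) equals $a_1^2+w$.

For $y\in[x-2q,x-q]$ we have $a(y)\ge F(y)-F(x-2q)$, which integrates to $a_2^2/2$. Hence $2S(x)\ge a_1^2+2w+a_2^2$. As $w^2\le a_1^2a_2^2$,

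$$(a_1^2+w)^2\le a_1^2(a_1^2+2w+a_2^2)\le2a_1^2S(x),$$

which proves the claim. The last term of (A4) is therefore at most

$$6\int\sqrt{2S}\,dS=2\{2S(\infty)\}^{3/2}=2u^{3/2}.\qquad∎$$

### A.3 The lower bound

We first show that, under Model H,

$$|\Delta|\le M.\tag{A5}$$

Apply Lemma 1 conditionally on $Z$ and average. For all real $p\ge q>0$, this gives

$$0\le s(p+q)-s(p)=2P(p<\varepsilon_1-\varepsilon_0\le p+q)\le2s(q).$$

Now let $p\ge q$ be the two consecutive gaps among $\varepsilon_0,\varepsilon_1,\varepsilon_2$. Then $M=s(q)$ and

$$|\Delta|=|s(p)+s(q)-s(p+q)|=\big|M-\{s(p+q)-s(p)\}\big|.\tag{A6}$$

The quantity in braces lies in $[0,2M]$, which proves (A5).

Now assume Model I. For $u\in(0,1)$, let $q_u$ be the largest solution of $s(q)=u$. The event $M>u$ says that all three distances exceed $q_u$. Lemma 2 gives $P(M>u)\le\Gamma(u)$, so by (A1), (A5) and (A3),

$$1-2\rho=E\Delta^2\le EM^2\le\tfrac17 .$$

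Hence $\rho\ge3/7$.

Suppose that equality holds. Then $|\Delta|=M$ almost surely. By Section A.1, $s(p+q)>s(p)$ almost surely, so (A6) forces $s(p+q)=s(p)+2M\ge3M$. Thus $M\le1/3$ and $E\Delta^2\le1/9$, contradicting $E\Delta^2=1/7$. Therefore $\rho>3/7$.

### A.4 Sharpness

The following construction also serves for Theorem 2. Let $Z$ be uniform on $\{0,\dots,L-1\}$. Let $U_0,U_1,\dots$ be independent uniform variables on $[0,1]$, independent of $Z$, and set

$$\varepsilon_a=\exp\{n(Z+U_a)\}.$$

As $n\to\infty$, almost surely,

$$n^{-1}\log|\varepsilon_a-\varepsilon_b|\to Z+\max(U_a,U_b).$$

The limit has a continuous distribution function, equal to $(l+u^2)/L$ at $l+u$ for $l\in\{0,\dots,L-1\}$ and $u\in[0,1]$. By Pólya's theorem the distribution functions converge uniformly. Consequently

$$|W_{ab}|\to\{Z+\max(U_a,U_b)^2\}/L\quad\text{almost surely}.$$

The two terms of $\Delta$ that involve the largest of $U_0,U_1,U_2$ have opposite signs and cancel in the limit. Thus $|\Delta|\to(Z+M_0)/L$, where $M_0$ is the squared median of $U_0,U_1,U_2$. Bounded convergence and (A3) give

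$$E\Delta^2\to\frac1{L^2}\Big\{\frac{(L-1)(2L-1)}6+\frac{3(L-1)}{10}+\frac17\Big\}=\frac13-\frac1{5L}+\frac1{105L^2}.\tag{A7}$$

For $L=1$ the errors are iid and the limit is $1/7$. Hence $\rho\to3/7$, completing (a).

### A.5 The upper bound

This argument is valid under Model H. Write $r=r_{01}$, and put $V_\tau=W_{01}-\tau r$ for $\tau\in[0,1]$. Then $V_0$ is uniform on $[-1,1]$ and $V_1=\psi_0-\psi_1$. For every $\omega\neq0$,

$$E\cos(\omega V_0)=\frac{\sin\omega}\omega,\qquad E\cos(\omega V_1)=E\big|E(e^{i\omega\psi_0}\mid Z)\big|^2\ge0 .$$

The first quantity can be negative, so $r$ cannot be too small. To quantify this, put

$$\xi=\frac{4\pi}3,\qquad b=\frac{3\sqrt3}{8\pi},\qquad\eta=\xi^2Er^2 .$$

Then $E\cos(\xi V_0)=-b$ and $E\cos(2\xi V_0)=b/2$.

The function $g(\tau)=E\cos(2\xi V_\tau)$ satisfies $g(0)=b/2$, $g(1)\ge0$ and $|g''|\le4\eta$. Comparing it with its chord,

$$g(\tau)\ge\frac{(1-\tau)b}2-2\eta\tau(1-\tau),\qquad\text{so}\qquad\int_0^1g(\tau)\,d\tau\ge\frac b4-\frac\eta3 .$$

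On the other hand,

$$b\le E\cos(\xi V_1)-E\cos(\xi V_0)=\int_0^1E\{\xi r\sin(\xi V_\tau)\}\,d\tau .$$

Since $E\sin^2(\xi V_\tau)=\{1-g(\tau)\}/2$, the Cauchy–Schwarz inequality yields

$$b^2\le\eta\Big(\frac12-\frac b8+\frac\eta6\Big).$$

Here $b^2>0.0427$ and $b/8>0.0258$. If $\eta\le0.087$, the right side is less than $0.087\times0.4887<0.0426$, which is impossible. So $\eta>0.087$, and (A2) gives

$$\rho=\frac12-\frac{27\eta}{32\pi^2}<0.4926 .$$

This proves (b).

### A.6 The Cantor distribution

Up to scale, a Cantor variable is $\varepsilon=\sum_{j\ge0}3^{-j}I_j$, with independent fair bits $I_j$. Write it as $\varepsilon=I+\varepsilon'/3$, where $I$ is a fair bit and $\varepsilon'\in[0,3/2]$ is independent of $I$ and distributed as $\varepsilon$. Under Model I, $\psi_0=\psi(\varepsilon_0)$, where

$$\psi(x)=E\operatorname{sgn}(x-\varepsilon_1-\varepsilon_2+\varepsilon_3).$$

Let $x=i+x'/3$ with $i\in\{0,1\}$ and $x'\in[0,3/2]$. The argument of the sign is an integer, formed from $i$ and the three leading bits, plus the remainder $(x'-\varepsilon_1'-\varepsilon_2'+\varepsilon_3')/3$. The remainder lies in $(-1,1)$ almost surely, so it matters only when the integer is zero.

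For $i=1$ the integer is positive, zero or negative with probabilities $4/8$, $3/8$ and $1/8$. For $i=0$ the order is reversed. Therefore

$$\psi(i+x'/3)=\tfrac38(2i-1)+\tfrac38\psi(x').$$

It follows that $E\psi_0^2=\frac9{64}(1+E\psi_0^2)$. Hence $E\psi_0^2=9/55$ and $\rho=27/55$.

Finally, $\Lambda\{(1-w)F_0+wF_1\}$ is a polynomial in $w$ for any continuous $F_0$ and $F_1$. Mixing the Cantor distribution with the distributions of Section A.4 for $L=1$ therefore gives every value of $\rho$ in $(3/7,27/55]$. This proves (c). ∎

## Appendix B: Proof of Theorem 2

The upper bound was proved in Section A.5. For the lower bound, the three values $|W_{ab}|$ are exchangeable and almost surely distinct, so $M<|W_{01}|$ with probability $2/3$. By (A1) and (A5),

$$1-2\rho\le EM^2<EW_{01}^2=\tfrac13 .$$

Thus $\rho>1/3$.

Now let $Z$ be uniform on $\{0,\dots,L-1\}$. Fix $u\in(0,1)$, define $q_u$ as in Section A.3, and put $u_l=P(|\varepsilon_1-\varepsilon_0|\le q_u\mid Z=l)$. Applying Lemma 2 conditionally on $Z$,

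$$P(M>u)\le\frac1L\sum_l\Gamma(u_l),\qquad\text{where }\sum_lu_l=Lu\text{ and }0\le u_l\le1 .$$

The function $\Gamma$ is convex, so the sum is maximized at a vertex of this polytope. With $j=\lfloor Lu\rfloor$, a vertex has $j$ coordinates equal to $1$, one equal to $Lu-j$, and the rest equal to $0$. Since $\Gamma(0)=1$ and $\Gamma(1)=0$,

$$P(M>u)\le\frac{L-1-j+\Gamma(Lu-j)}L=P\Big(\frac{Z+M_0}L>u\Big),$$

with $M_0$ independent of $Z$.

Therefore $E\Delta^2\le EM^2\le E(Z+M_0)^2/L^2$, which is the constant in (A7). Section A.4 shows that this constant is approached, and (A1) converts it to the stated infimum. Letting $L\to\infty$ shows that the infimum over Model H is $1/3$. ∎

## Appendix C: Proof of Theorem 3

Form $W_{ab}^{(k)}$ and $\Delta^{(k)}$ for each outcome as in Section A.1, and let $\bar W_{ab}$ and $\bar\Delta$ be their averages over $k$. Then $\gamma=3E\bar W_{10}^2$. With $\beta=3E(\bar W_{10}\bar W_{20})$,

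$$v_T=3E\Big(\frac1T\sum_{t=1}^T\bar W_{t0}\Big)^2=\frac\gamma T+\frac{T-1}T\beta,\qquad E\bar\Delta^2=\gamma-2\beta .$$

Setting $\kappa=E\bar\Delta^2$ gives the formula. By convexity and Theorem 1,

$$0\le\kappa\le\frac1K\sum_kE(\Delta^{(k)})^2<\frac17 .$$

Taking all $K$ outcomes equal, with the iid errors of Section A.4, shows that $1/7$ is best possible.

For the last assertion, fix $a\in(0,1)$. Let $U_t$ be uniform on $[0,1]$ and $S_t$ a fair sign, all independent. Put $S_t'=S_t$ if $U_t\le a$ and $S_t'=-S_t$ otherwise, and take

$$\varepsilon_t=(S_te^{nU_t},\,S_t'e^{nU_t}).$$

As in Section A.4, $|W_{10}^{(k)}|\to\max(U_0,U_1)^2$ as $n\to\infty$. The two outcomes have opposite signs exactly when this maximum exceeds $a$. Hence, almost surely,

$$\bar W_{10}\to S_1U_1^2\,I(U_0<U_1\le a)-S_0U_0^2\,I(U_1<U_0\le a).$$

By bounded convergence and independence of the signs,

$$\gamma\to6\int_0^au^5\,du=a^6,\qquad\beta\to3\int_0^au^6\,du=\frac37a^7 .$$

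Thus $\lim_Tv_T/v_1=\beta/\gamma\to3a/7$, and $a$ can be arbitrarily small. ∎

## Appendix D: Proof of Theorem 4

Put $s_{tk}(d)=2P(\varepsilon_{tk}-\varepsilon_{0k}\le d)-1$, so that

$$v_T=3E\Big\{\frac1{TK}\sum_{t,k}s_{tk}(\varepsilon_{tk}-\varepsilon_{0k})\Big\}^2 .$$

Let $F_k$ be the distribution of $\varepsilon_{0k}$, and let $s_k$ be the corresponding function for two independent draws from $F_k$. Since $s_k$ is continuous, Model S and Pólya's theorem give $\sup_d|s_{tk}(d)-s_k(d)|\to0$ as $t\to\infty$.

By the ergodic theorem, applied to half-lines with rational endpoints, the empirical distribution of $\varepsilon_{1k},\dots,\varepsilon_{Tk}$ converges weakly to $F_k$ almost surely. On this event we may integrate the bounded continuous function $x\mapsto s_k(x-\varepsilon_{0k})$. The expression in braces therefore converges almost surely to

$$\frac1K\sum_k\int s_k(x-\varepsilon_{0k})\,dF_k(x).$$

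The distribution of this limit depends only on that of $\varepsilon_0$. Bounded convergence gives the first assertion, because iid errors also satisfy Model S. The second follows from (3) and Theorem 1. ∎

## Appendix E: Proofs of Theorem 5 and its corollaries

### E.1 Proof of Theorem 5

Define the kernel $h(x,y)=(TK)^{-1}\sum_{t,k}I(x_{tk}<y_{tk})$, which takes values in $[0,1]$. Let $\hat p$ be the mean of the array $h(x_i,y_j)$, so that $p=E\hat p=(1+\bar\theta)/2$. Let $\hat\sigma_1^2$ and $\hat\sigma_2^2$ be the empirical variances of the row means and column means of this array. These equal $\mathbf J^\top\hat{\mathbf C}\mathbf J/T^2$ and $\mathbf J^\top\hat{\mathbf D}\mathbf J/T^2$ for the estimators in [2], and

$$T_{LRST}=\frac{\hat p-1/2}{\sqrt{\hat\sigma_1^2/n_x+\hat\sigma_2^2/n_y}} .$$

The projections of $h$ are

$$h_1(x)=1-\frac1{TK}\sum_{t,k}G_{tk}(x_{tk}),\qquad h_2(y)=\frac1{TK}\sum_{t,k}F_{tk}(y_{tk}).$$

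Let $\sigma_1^2=\operatorname{Var}h_1(X)$ and $\sigma_2^2=\operatorname{Var}h_2(Y)$.

*Variances.* Since $\delta_{tk}\ge0$, the variable $(TK)^{-1}\sum_{t,k}(F_{tk}-G_{tk})(X_{tk})$ lies in $[0,1]$. Its mean is $\bar\theta/2$, so its second moment is at most $\bar\theta/2$. The same holds with $Y$ in place of $X$. By (2), the averages of $F_{tk}(X_{tk})$ and of $G_{tk}(Y_{tk})$ both have variance $v_T/12$. Hence

$$\big|\sigma_l-\sqrt{v_T/12}\big|\le\sqrt{\bar\theta/2}\to0,\qquad l=1,2 .$$

In particular, $\sigma_1$ and $\sigma_2$ are eventually bounded away from zero.

*Studentization.* The $i$th row mean differs from $h_1(x_i)$ by at most $1/(4n_y)$ in mean square. The empirical variance of the bounded iid variables $h_1(x_i)$ differs from $\sigma_1^2$ by $O_P(n_x^{-1/2})$, with absolute constants. The same reasoning applies to columns. So $\hat\sigma_l/\sigma_l\to1$ in probability.

*Normal limit.* By the Hoeffding decomposition,

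$$\hat p-p=\frac1{n_x}\sum_i\{h_1(x_i)-p\}+\frac1{n_y}\sum_j\{h_2(y_j)-p\}+R,\qquad ER^2\le\frac1{4n_xn_y}.$$

The variables in braces are independent and bounded, with variances bounded away from zero, so Lindeberg's theorem applies. Together with Slutsky's theorem, it shows that $(\hat p-p)/\sqrt{\hat\sigma_1^2/n_x+\hat\sigma_2^2/n_y}$ is asymptotically standard normal. The remaining part of $T_{LRST}$ is

$$\frac{\bar\theta/2}{\sqrt{\hat\sigma_1^2/n_x+\hat\sigma_2^2/n_y}}=\{1+o_P(1)\}\,\bar\theta\sqrt{\frac{3\lambda N}{(1+\lambda)^2v_T}}=\{1+o_P(1)\}\,z\sqrt{\frac N{N_1v_T}},$$

which tends to $\sqrt c\,z$ in probability. ∎

### E.2 Proof of Corollary 1

Equation (3) and Theorems 1 and 3 give $N^-\le N_1v_T\le N^+$. They also give $v_T>3/7$ for $K=1$, and $v_T\ge(\gamma-1/7)/2$ in general. In both cases of the corollary the ratio $N/(N_1v_T)$ is therefore bounded. Its subsequential limits are at least $1$ when $N=\lceil N^+\rceil$, and at most $c$ when $N\le cN^-$. Apply Theorem 5 along these subsequences.

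For $K=1$, comparing the two terms of $N^+$ and $N^-$ separately gives $N^+/N^-\le0.4926\times7/3<1.15$. ∎

### E.3 Proof of Corollary 2

The variance factor is three times the mean square of $(TB)^{-1}\sum_{t,b}W_{tb}$, where $t$ runs over follow-up visits and $b$ over baseline visits. In the decomposition $W_{tb}=\psi_t-\psi_b+r_{tb}$, all distinct terms are uncorrelated. The formula then follows from (A2).

For $T=3$ and $B=2$ it equals $1/6+\rho/2$. By Theorem 2, $\rho>1/3$, so this is less than $\rho$. By (3), every design with a single baseline has variance factor greater than $\rho$. ∎
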